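# IntSat Simulates Cutting Planes with a Constant Number of Additional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** IntSat carries conflict-driven learning over from SAT to Integer Linear Programming by adding up constraints during conflict analysis. Its authors asked whether these cuts let it outperform SAT solvers on problems that have no short resolution proofs. We show that the answer depends on the formulation. On clauses, cut-based IntSat is simulated by resolution, and without preprocessing it can be exponentially weaker. However, after a fixed reformulation with 90 additional integer variables, the unchanged algorithm polynomially simulates the whole cutting planes proof system on bounded integer programs. This requires suitably chosen decisions, and domains for the new variables whose bit length is linear in the size of the proof. It holds for every propagation order and needs neither restarts nor the deletion of constraints. For 0-1 programs the converse also holds, so cutting planes describes exactly what IntSat can do on the reformulated program.

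**AMS classification:** 90C10, 03F20

## 1. Introduction

The reasoning power of *Conflict-Driven Clause-Learning (CDCL)* is well understood. Every run on an unsatisfiable formula yields a resolution refutation. Conversely, with the right decisions and restarts, a solver can match any resolution refutation up to a polynomial overhead [3, 4]. The limits of CDCL are therefore those of resolution, which include an exponential lower bound for the pigeon-hole principle [6].

The *cutting planes* proof system [5] has short proofs of that principle, and this is one of the main reasons for extending CDCL to *Integer Linear Programming (ILP)*. The IntSat method of Nieuwenhuis, Oliveras and Rodríguez-Carbonell [1, 2] is a particularly direct extension. It propagates bounds, and its cut-based version learns linear combinations of the constraints involved in a conflict. The concluding section of [1] asks whether the strength of cutting planes allows IntSat to beat SAT solvers on problems without short resolution proofs.

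Three obstacles separate the algorithm from the proof system:

- Two constraints are only added when a variable is eliminated.
- A constraint is only rounded when its coefficients happen to have a common divisor. IntSat never weakens a constraint to bring this about.
- The constraints to be added are determined by propagation. A useful constraint may be hidden by others that propagate first, and these become more numerous as learning proceeds.

We first show that these obstacles matter. If the input consists of clauses, cut-based IntSat never does better than resolution. On some formulas with linear-size resolution refutations it needs exponential time, unless they are preprocessed. On equations that are solvable over the integers, with bounds on the variables, it never does better than branch-and-bound without cuts.

Our main result is that one change to the *input* removes all three obstacles. Given a bounded program $S$, we define a program $S^H$ with 90 new variables, whose domains lie in $[-H,H]$. Its solutions and its linear relaxation project onto those of $S$. We prove the following.

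- If $S$ has a cutting planes refutation of size $N$, and $\log H$ is at least a suitable constant times $N$, then some sequence of decisions makes IntSat refute $S^H$ in $N^{O(1)}$ steps. The order of propagation and the choice among conflicts may be adversarial. Nothing is deleted and there are no restarts.
- If restarts are allowed, one can take $H=\infty$. The reformulation then depends on $S$ alone.
- If $S$ is a 0-1 program, every run that refutes $S^H$ yields a cutting planes refutation of $S$ that is at most polynomially longer.

As with the corresponding results for CDCL, the decisions are obtained from the refutation. We do not claim that any practical heuristic finds them.

Section 2 reviews the background and fixes the algorithm. Section 3 proves the limitations. Section 4 defines the reformulation (Section 4.1), shows how to force a chosen cut (Sections 4.2 and 4.3) and gives the simulation (Section 4.4). Open problems are listed in Section 5, and Section 6 discusses related work and concludes. Some auxiliary proofs are in the appendices.

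## 2. Preliminaries

### 2.1. Propositional Satisfiability

We identify the literal $\overline x$ with $1-x$, and a clause $C$ with the constraint $\sum_{l\in C}l\ge1$ over binary variables. *Resolution* infers $A\lor B$ from $x\lor A$ and $\overline x\lor B$. A decision tree with $t$ leaves, each of which falsifies a clause, gives a *tree-like* resolution refutation with fewer than $t$ steps.

We use two lower bounds.

- The pigeon-hole formula with $n+1$ pigeons and $n$ holes needs $2^{\Omega(n)}$ resolution steps [6].
- There are formulas with $O(n)$ clauses of constant width that have resolution refutations with $O(n)$ steps, but whose tree-like refutations need $2^{\Omega(n/\log n)}$ steps [7].

### 2.2. Integer Linear Programming

A *program* $S$ is a finite set of constraints $a\cdot x\le b$ with integer coefficients, over integer variables $x_1,\dots,x_n$. A *bound* is a constraint with one variable. The program is *bounded* if it contains a lower and an upper bound for every variable. To *normalise* a constraint with $a\neq0$ is to divide it by the greatest common divisor of the entries of $a$ and round $b$ down. If a variable has opposite signs in two constraints, their *cut* is the normalised positive combination that eliminates it.

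A *cutting planes refutation* starts from the constraints of $S$ and trivial constraints $0\le b$ with $b\ge0$. It may form non-negative integer combinations of two lines, and it may pass from $ga\cdot x\le b$ to $a\cdot x\le\lfloor b/g\rfloor$ for a positive integer $g$. It ends with $0\le b$ for some $b<0$.

The *length* of a refutation is its number of lines. Its *size* is its number of bits, counting $S$ and the multipliers. A refutation can always be replaced by one whose size is polynomial in the original length and the size of $S$ [5].

The following normal form is essentially due to Buss and Clote [8].

**Lemma 2.1.** *Let a bounded program $S$ have a refutation of size $N$ in which all numbers, including those of $S$, have absolute value at most $K$. Then one can compute in polynomial time a refutation $L_1,\dots,L_M$ with $M=N^{O(1)}$ and numbers bounded by $(NK)^{O(1)}$, such that:*

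1. *the first lines are $0\le0$, $0\le1$ and the constraints of $S$;*
2. *each remaining line $L_k$ is obtained by adding two earlier lines $L_i$ and $L_j$, possibly equal, and dividing by some $d\in\{1,2\}$ that divides all coefficients of the sum, with the right-hand side rounded down.*

*Proof.* See Appendix A. ∎

### 2.3. IntSat

Throughout, IntSat means the hybrid resolution and cut-based algorithm of [1, Sections 3.3 and 3.5]. It keeps a stack of bounds, which starts with the bounds of $S$ and defines a box with sides $[lb_i,ub_i]$. Decisions split the stack into *levels*. The part below the first decision is the *root*.

The *slack* of $a\cdot x\le b$ is $b$ minus the minimum of $a\cdot x$ over the box. The constraint is *false*, or a *conflict*, if its slack is negative. Otherwise it *propagates* a bound on $x_i$, obtained by giving the other variables their most favourable values and rounding. A bound is *fresh* if it shrinks the box without emptying it. A propagated bound on $x_i$ is fresh exactly when $|a_i|(ub_i-lb_i)$ exceeds the slack.

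1. **Propagate.** While there is no conflict, push fresh propagated bounds. Each is stored with its *reason constraint* and a *reason set* of earlier bounds that suffice to propagate it.
2. If there is no conflict, stop if all variables are fixed. Otherwise **Decide**: push any fresh bound and go to step 1.
3. If there is a conflict at the root, report infeasibility.
4. Otherwise let $CC$ be a false constraint and $CS$ a set of bounds on the stack that makes it false. Repeat the following until $CS$ has a single bound $B_{top}$ of the last level.
   - Replace the topmost bound $B$ of $CS$ by its reason set.
   - If the variable of $B$ has opposite signs in $CC$ and in the reason constraint of $B$, replace $CC$ by their cut.
   - **Early Backjump.** If $CC$ propagates a fresh bound at the end of an earlier level, return to the lowest such level, push that bound, learn $CC$ and go to step 1.
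5. **Backjump.** Return to the highest level of a bound in $CS\setminus\{B_{top}\}$, or to the root if there is none. Push the negation of $B_{top}$, with that reason set and with reason constraint $CC$. Learn $CC$ and go to step 1.

Arithmetic is exact. The reason set of a propagation and the initial $CS$ only mention variables of the constraint concerned. If a cut is false and has no variables, it is learnt and the run ends with infeasibility. A *restart* returns to the root.

The *length* of a run is the number of bounds pushed. Each iteration of step 4 treats a bound that is then popped, so a run of length $T$ computes at most $T$ cuts.

## 3. Limits of IntSat on the Given Formulation

The results of this section hold for all decisions, restarts and deletions of learnt constraints. They rest on the fact that the reasoning with reason sets is tree-like.

A *branching tree* splits each inner node on a bound and its negation. It *refutes* a set of bounds $A$ if, at each leaf, $A$ and the bounds on the path have no common solution with some constraint that is in the input or is learnt during the run.

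**Lemma 3.1.** *If a run of length $T$ reports infeasibility, then a branching tree with at most $T+1$ leaves refutes the empty set.*

*Proof.* To each non-decision bound $B$ on the stack, with reason set $RS$, we attach a tree $\mathcal T_B$ that refutes $RS\cup\{\overline B\}$. One leaf suffices if $B$ is an initial bound, is propagated, or comes from Early Backjump.

During conflict analysis we maintain a tree $\mathcal T$ that refutes $CS$, starting with one leaf. When $B$ is replaced by its reason set, the new tree branches on $B$, with $\mathcal T$ under $B$ and $\mathcal T_B$ under $\overline B$. If Backjump is reached, the final tree is attached to $\overline{B_{top}}$.

Each replaced bound is used once and then popped. Hence the total number of leaves in the trees on the stack grows by at most one per push. At a root conflict we continue the replacements until $CS$ is empty. If the run ends with a false cut without variables, one leaf suffices. ∎

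The next theorem adapts to IntSat a collapse that is known for pseudo-Boolean solvers [9, 10].

**Theorem 3.2.** *If IntSat refutes a set of clauses by a run of length $T$, then the clauses have a resolution refutation with at most $2T$ steps.*

*Proof.* Write each constraint as $\sum a_l\,l\ge\delta$, with $a_l>0$ and at most one literal per variable. We claim that always $\delta\le1$, and that a cut with $\delta=1$ has premises with $\delta=1$ and has the literals of their resolvent.

We may take the multipliers $\mu_1,\mu_2$ of a cut to be coprime. The eliminated variable then has a coefficient divisible by $\mu_1\mu_2$ in both scaled premises. Before normalisation, therefore,
$$\delta\le\mu_1\delta_1+\mu_2\delta_2-\mu_1\mu_2\le1-(\mu_1-1)(\mu_2-1)\le1 .$$
Having $\delta=1$ requires $\delta_1=\delta_2=1$ and no second pair of opposite literals. Normalisation preserves both $\delta=1$ and $\delta\le0$. This proves the claim.

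So the clauses of all constraints with $\delta=1$ are derived in at most $T$ steps, and the other constraints hold at every 0-1 point. Remove from the tree of Lemma 3.1 the branches that contain no 0-1 point. Each remaining leaf falsifies an input or derived clause, which gives at most $T$ further steps. ∎

**Theorem 3.3.** *Suppose that some integer point $x^*$, not necessarily within the bounds, satisfies with equality every constraint of $S$ that is not a bound. If IntSat refutes $S$ by a run of length $T$, then there is a branching tree with at most $T+1$ leaves in which the linear relaxation is infeasible at every leaf.*

*Proof.* The bounds of $S$ are in force at the root. Above the root they are neither conflicts nor reasons, so they never enter a cut.

By induction, every cut holds with equality at $x^*$ and is valid for the linear relaxation. Indeed, both properties are preserved by positive combinations. Moreover $a\cdot x^*=b$ implies that any common divisor of the entries of $a$ divides $b$, so normalisation does not round. Now apply Lemma 3.1. ∎

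The theorem covers every program $Ax=b$ with bounds on $x$ for which $Ax=b$ has an integer solution. It also applies to some sets of clauses.

**Corollary 3.4.** *There are formulas with $O(n)$ clauses of constant width and resolution refutations with $O(n)$ steps, on which every run of IntSat has length $2^{\Omega(n/\log n)}$.*

*Proof.* Take the formula $F$ of [7]. Replace each clause $C$ by $C\lor z_C$ and $\overline{z_C}$, where $z_C$ is new. The short resolution refutation survives.

The unit clauses are bounds. The other clauses hold with equality at the point where $x=0$ and $z_C$ is one minus the number of negative literals of $C$. Take the tree of Theorem 3.3 and keep the branches compatible with $z=0$.

At each leaf the linear relaxation of $F$ is infeasible. Then unit propagation on $F$ finds a conflict, since otherwise we could give all remaining variables the value $1/2$. Expanding these propagations gives a tree-like refutation of $F$ with $O(nT)$ steps. ∎

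A preprocessor that substitutes fixed variables would undo this padding. The same proof works for the 0-1 constraints $2\sum_{l\in C}l+z_C\ge2$, in which the $z_C$ are not fixed.

## 4. Simulating Cutting Planes

### 4.1. The Extended Program

A *group* $y$ consists of three new integer variables $y^1,y^2,y^3\in[-H,H]$. In constraints, $y$ stands for the sum $y^1+y^2+y^3$. We use twelve *main* groups: the *markers* $m,c,c',s_1,s_2,t_1,t_2$ and the *address* groups $u,v,p,p',q$.

A *rule* $y\to\varphi$ consists of a main group $y$ and a linear form $\varphi$ in the other main groups. There are seventeen rules.

| Purpose | Rules |
|---|---|
| load | $c\to s_1-m,\quad s_1\to s_2-m$ |
| erase | $u\to0,\quad v\to0,\quad m\to0$ |
| store, for $d=1,2$ | $s_2\to t_d,\quad p\to du,\quad q\to dv,\quad t_d\to dm$ |
| count | $p\to p'+2q,\quad c\to c'+p'+q,\quad p'\to p,\quad c'\to c$ |

Each rule has its own *private* group $w$. This makes 29 groups in all.

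**Definition 4.1 (Extended program).** Let $S$ be bounded. List $0\le0$, $0\le1$ and the constraints of $S$, including its bounds, as $a_i\cdot x\le b_i$ for $1\le i\le k_0$. The program $S^H$ consists of the bounds of all variables and:

1. the constraints $a_i\cdot x-b_i\le m+iu+i^2v$ for $1\le i\le k_0$;
2. the constraint $0\le c+(k_0+1)p+(k_0+1)^2q$;
3. the constraints $y\le w$ and $w\le\varphi$ for each rule $y\to\varphi$ with private group $w$;
4. the two inequalities that form the equation $r=H(f-f')$, where $f,f'$ are new binary variables and $0\le r\le H-1$.

For $H=\infty$ the groups are unbounded and item 4 is omitted.

The erase rules imply $m,u,v\le0$, so item 1 implies $S$. Conversely, any solution of $S$ extends to one of $S^H$ by setting all new variables to zero. Both statements also hold over the reals.

**Theorem 4.2.** *There is a constant $\kappa$ with the following property. Let a bounded program $S$ have a cutting planes refutation of size $N$ in which all numbers, including those of $S$, have absolute value at most $K$.*

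1. *For every finite $H\ge(NK)^\kappa$ there is a sequence of decisions with which IntSat refutes $S^H$ by a run of length $N^{O(1)}$, without restarts or deletions.*
2. *If restarts are allowed, the same holds for $H=\infty$.*

*The sequence is computable in polynomial time from the refutation and $H$, and its members are skipped when they are not fresh. It works for every order of propagation and every choice of conflicts and reasons.*

Since one can take $K\le2^N$, domains of $O(N)$ bits suffice.

**Theorem 4.3.** *Let $S$ be a 0-1 program with $n$ variables and let $H$ be arbitrary. If IntSat refutes $S^H$ by a run of length $T$, with or without restarts, then $S$ has a cutting planes refutation of length $O(nT)$.*

*Proof.* See Appendix C. ∎

**Corollary 4.4.**

1. *For an infeasible 0-1 program $S$, consider the length of the shortest run with restarts that refutes $S^\infty$, and the length of the shortest cutting planes refutation of $S$. Each is bounded by a polynomial in the other and the size of $S$.*
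2. *On the pigeon-hole clauses with $n$ holes, every run of IntSat has length $2^{\Omega(n)}$. On their extension, for some $H=n^{O(1)}$, there is a run of length $n^{O(1)}$ without restarts.*

*Proof.* The first claim combines Theorems 4.2 and 4.3 with the relation between length and size in Section 2.2. The second follows from Theorem 3.2 with [6], and from Theorem 4.2 with the refutations of [5], whose length and numbers are polynomial in $n$. ∎

The rest of this section proves Theorem 4.2. The reason for using three variables per group can be seen in a small case.

**Example 4.5.** Consider $y\ge1$ and $y\le0$ in the box $y^1\in[0,1]$, $y^2,y^3\in[-1,1]$. The constraints contradict each other, but neither propagates. The decision $1\le y^1$ turns them into $y^2+y^3\ge0$ and $y^2+y^3\le-1$, and now propagation finds a conflict. Whichever variable is then eliminated, the whole group disappears from the cut. A group thus lets us postpone a conflict and still determine its outcome.

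### 4.2. Forcing a Cut

A *tagged constraint* has the form $a\cdot x-b\le\tau$, where the *tag* $\tau$ is a non-zero integer linear form in the groups. Its *content* is $a\cdot x\le b$, and its *support* is the set of groups that occur in $\tau$. The constraints in items 1–3 of Definition 4.1 are tagged.

Fix positive integers $R,D,V$ and assume $H\ge29RV+D$. For all tagged constraints that occur, including those to be learnt, the coefficients of $\tau$ will have absolute value at most $R$, and $|a\cdot x-b|\le D$ will hold within the bounds of $x$.

A stack is *clean* if it contains only the initial bounds and root upper bounds on $r$. A group is *untouched* if its variables have only their initial bounds. From a clean stack we always proceed in the same way. We first fix $x$ by decisions at an arbitrary point within its bounds. We then treat groups one at a time. All groups other than the *current* one are untouched or fixed to values in $[-V,V]$, and the current one can always take a value in $[-V,V]$.

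If a tagged constraint contains an untouched group $g$ with coefficient $\tau_g$, its slack is at least
$$3H|\tau_g|-29RV-D\ \ge\ 2H|\tau_g| .$$
This remains true if another group is restricted to any value in $[-V,V]$. Such a constraint is not false. It propagates nothing on $g$, and nothing on $x$, because $|a_i|(ub_i-lb_i)\le2D$. This has three consequences.

- Nothing propagates on a clean stack or while $x$ is being fixed. (The equation in item 4 is checked in Lemma 4.8.)
- Afterwards, only variables of the current group $y$ are propagated. Each constraint containing $y$ *acts as* $y\ge\lambda$ or $y\le\lambda'$. To obtain this form, give the other variables their most favourable values, divide by the coefficient of $y$ and round. This changes neither its propagations nor its conflicts.
- A constraint with an untouched group other than $y$ acts as an inequality that holds for all $y\in[-V,V]$.

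We need three lemmas on propagation, which are proved in Appendix B. The first excludes long chains of propagations.

**Lemma 4.6.** *Consider constraints that bound the same sum of variables from below or above. Suppose that some point of the box satisfies all of them. Then propagation keeps every such point in the box and finds no conflict. Until the next decision, it pushes at most one bound per constraint and variable.*

For integers $\alpha<\beta$ put $\gamma=\beta-\alpha$. To *narrow* $y$ to $(\alpha,\beta)$ is to take the decisions
$$\alpha\le y^1,\quad y^1\le\beta,\quad-\gamma\le y^2,\quad y^2\le\gamma,\quad-\gamma\le y^3,\quad y^3\le\gamma$$
in this order.

**Lemma 4.7.** *Let $y$ be the current group, still untouched, and let there be no conflict. Let $I=[\alpha-2\gamma,\beta+2\gamma]\subseteq[-V,V]$.*

1. *Suppose that every constraint containing $y$ acts as $y\ge\lambda$ with $\lambda\le\beta$, or as $y\le\lambda'$ with $\lambda'\ge\alpha$. Then narrowing leads without conflict to the box $[\alpha,\beta]\times[-\gamma,\gamma]^2$, with $O(1)$ pushes per constraint.*
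2. *Suppose moreover that $C_1$ acts as $y\ge\beta$, that $C_2$ acts as $y\le\alpha$, and that all other constraints containing $y$ hold throughout $I$. Then the further decision $\beta\le y^1$ leads to a conflict after at most four propagations. The first iteration of its analysis computes the cut of $C_1$ and $C_2$ that eliminates $y$.*

The third lemma uses the rounding problem of [1] to obtain the effect of a restart: a conflict forces a backjump to the root, although the learnt constraint is trivial.

**Lemma 4.8.** *Let $H$ be finite, let $r$ have root domain $[0,j]$ with $1\le j<H$, and let $f,f'$ be unfixed. Then the equation in item 4 propagates nothing. If IntSat is about to decide, and no bound on $r$ lies above the root, the decision $j\le r$ makes it return to the root after $O(1)$ pushes, push $r\le j-1$ and learn $0\le0$.*

We call this a *reset*. For $H=\infty$ a reset is a restart.

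**Definition 4.9 (Exposed pair).** Let $C_1,C_2$ have linearly independent tags $\tau_1,\tau_2$, with a group $y$ positive in $\tau_1$ and negative in $\tau_2$. Let $Z$ be the union of their supports. The pair is *exposed* by $z\in\mathbb Z^Z$ if $\tau_1(z)=\tau_2(z)=0$, and $\tau(z)\ge1$ for every other tagged constraint present whose support lies in $Z$.

**Lemma 4.10.** *Let $C_1,C_2$ be exposed by $z$, and let $V$ be at least a suitable fixed polynomial in $R$, $D$ and $\|z\|_\infty$. From a clean stack, decisions followed by one reset make IntSat learn the cut of $C_1$ and $C_2$ that eliminates $y$, and return to a clean stack. Nothing else is learnt, except $0\le0$. The number of pushes is linear in $n$ plus the number of constraints.*

*Proof.* Combine $C_1$ and $C_2$ with multipliers at most $R$ so as to eliminate $y$. The result has the form $a\cdot x-b\le\tau^*$ with $|a\cdot x-b|\le2RD$, and it has the same integer solutions as the cut. By independence, some group $g\ne y$ occurs in $\tau^*$. Let $e$ be plus or minus the unit vector of $g$, chosen so that $\tau^*(e)\ge1$. Put
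$$E=2RD+1,\qquad W=D+RE,\qquad\Lambda=D+R(E+5W),\qquad\zeta^\pm=\Lambda z\pm Ee .$$
We require $V\ge\Lambda\|z\|_\infty+E+5W$.

Fix $x$. The cut is violated at $\zeta^-$ and satisfied at $\zeta^+$. Every tagged constraint other than $C_1,C_2$ with support in $Z$ holds at both points, even if the value of $y$ is changed by up to $5W$. Indeed, its tag is then at least $\Lambda-R(E+5W)=D$.

*Reaching the conflict.* Treat the groups of $Z\setminus\{y\}$ in turn, with $g$ last. For each of them, fix its first variable to the value of the group in $\zeta^-$, then its second variable to $0$, then its third variable to $0$. Meanwhile $C_1$ and $C_2$ contain the untouched group $y$. So the intended point satisfies all inequalities acting on the current group, and Lemma 4.6 applies.

Now $C_1$ acts as $y\ge\beta$ and $C_2$ acts as $y\le\alpha$, where $\alpha$ and $\beta$ are within $W$ of $\Lambda z_y$. Since the cut is violated, $\alpha<\beta$. As $\gamma\le2W$, the interval $I$ lies within $5W$ of $\Lambda z_y$. Hence all other constraints hold throughout $I$. By Lemma 4.7, narrowing $y$ and one more decision make conflict analysis compute the cut.

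*Leaving the conflict.* Consider the level at which $g^1$ and $g^2$ have been fixed but no decision on $g^3$ has been taken. By Lemma 4.6, the domain of $g^3$ still contains the two values corresponding to $\zeta^-$ and $\zeta^+$. So the cut propagates a fresh bound there, and Early Backjump applies immediately.

The algorithm returns to that level or a lower one. It does not return to the root or to a level that fixes $x$, because there all groups are untouched. There are two cases.

- If the current group at the level reached is $g$, then the point corresponding to $\zeta^+$ is in its box. That point satisfies all inequalities acting on $g$, including the cut.
- If the current group is an earlier one, then the cut contains the untouched group $g$. The point originally intended for the current group still satisfies all inequalities acting on it.

In both cases Lemma 4.6 shows that propagation ends without conflict. We then reset. There were $O(n)$ decisions on $x$, which propagate nothing, and $O(1)$ other rounds of propagation, each with $O(1)$ pushes per constraint. ∎

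### 4.3. Rewriting Tags

A *line* of the run is a tagged constraint without private groups. A *move* combines a line with a *partner* to give a new line. The partner is one of the following.

- Another line. The result is their cut.
- A rule $y\to\varphi$, where $y$ is positive in the tag of the line. The result is obtained by substituting $\varphi$ for $y$ and normalising. The tag of the rule is defined to be $\varphi-y$.

Let $Z$ be the union of the supports of the two tags. A vector $z\in\mathbb Z^Z$ is a *witness* for the move if the two tags are linearly independent and vanish at $z$, and the tag of every other *line* with support in $Z$ is at least $1$ at $z$. A witness does not have to satisfy the other rules. This is the purpose of the private groups.

**Lemma 4.11.** *A move with witness $z$ can be carried out by at most two cuts of exposed pairs. The exposing vectors have entries of absolute value at most $(2R^2+1)\|z\|_\infty+R$.*

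*Proof.* If the partner is a line, $Z$ has no private groups and $z$ exposes the pair.

Let the partner be $y\to\varphi$, with private group $w$, and let the line have tag $\tau$. The cut with $y\le w$ gives an *intermediate* constraint, which is the line with $y$ renamed to $w$. Its cut with $w\le\varphi$ gives the result.

Apart from lines, the only constraints whose support can lie in $Z\cup\{w\}$ are the two halves of this rule and its intermediates. An earlier intermediate with such a support comes from a line with support in $Z$. That line is not the present one, since otherwise the result of the move would already be a line and would vanish at $z$. When $w$ and $y$ have the same value, an intermediate has the same tag value as the line it comes from.

For the first cut, independence gives a non-zero $2\times2$ minor of $\tau$ and $\varphi-y$. Hence there is an integer vector $e$, with at most two non-zero entries, both of absolute value at most $R$, such that $\tau(e)=0$ and $(\varphi-y)(e)\ge1$. Take $(2R^2+1)z+e$ and give $w$ the value of $y$. Then $\tau$ and $w-y$ vanish, and $\varphi-w$ is at least $1$. All other relevant tags are at least $2R^2+1-2R^2=1$.

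For the second cut take $z$, and give $w$ the value $z_y$. Both tags of the pair vanish. The original line and the constraint $y\le w$ contain $y$, which is not in the support of this pair. All remaining relevant tags are at least $1$. ∎

### 4.4. The Simulation

*Proof of Theorem 4.2.* Let $L_1,\dots,L_M$ be the refutation given by Lemma 2.1. *Memory line* $i$ is the line with content $L_i$ and tag $m+iu+i^2v$. At $(m,u,v)=(i^2,-2i,1)$, the tag of memory line $h$ has value $(h-i)^2$. This is how a fixed number of variables can select any one of the stored lines.

Write $\langle k\rangle=kp+k^2q$. We proceed in rounds $k=k_0+1,\dots,M$. Before round $k$, the program contains the memory lines $1,\dots,k-1$ and the *counter line*, which has content $0\le0$ and tag $c+\langle k\rangle$. This holds initially by Definition 4.1.

*One round.* Let $L_k$ be obtained from $L_i$ and $L_j$ with divisor $d$. The round consists of the moves in the table. Moves 1 and 13 start from the counter line, and every other move starts from the result of the preceding one. All witnesses have $q=2$, and $p=-4k$ unless stated otherwise. Values of groups outside $Z$ are ignored.

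| Move | Partner | Resulting tag | Witness |
|---|---|---|---|
| 1 | $c\to s_1-m$ | $s_1-m+\langle k\rangle$ | $c=2k^2,\ s_1=2k^2-1,\ m=-1$ |
| 2 | memory line $i$, eliminating $m$ | $s_1+iu+i^2v+\langle k\rangle$ | $s_1=2k^2+i^2,\ (m,u,v)=(i^2,-2i,1)$ |
| 3 | $u\to0$ | $s_1+i^2v+\langle k\rangle$ | $s_1=2k^2,\ u=v=0$ |
| 4 | $v\to0$ | $s_1+\langle k\rangle$ | as in move 3 |
| 5–8 | as in 1–4, with $s_1,s_2,j$ for $c,s_1,i$ | finally $s_2+\langle k\rangle$ | as in 1–4, with the same renaming |
| 9 | $s_2\to t_d$ | $t_d+\langle k\rangle$ | $s_2=t_d=2k^2,\ (m,u,v)=(2k^2,-4k,2)/d$ |
| 10 | $p\to du$ | $t_d+dku+k^2q$ | as in move 9 |
| 11 | $q\to dv$ | $t_d+dku+dk^2v$ | as in move 9 |
| 12 | $t_d\to dm$ | $m+ku+k^2v$ | as in move 9 |
| 13 | $p\to p'+2q$ | $c+kp'+(k^2+2k)q$ | $c=2k^2,\ c'=2(k+1)^2,\ p'=-4(k+1)$ |
| 14 | $c\to c'+p'+q$ | $c'+(k+1)p'+(k+1)^2q$ | as in move 13 |
| 15 | $p'\to p$ | $c'+\langle k+1\rangle$ | $c=c'=2(k+1)^2,\ p=p'=-4(k+1)$ |
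| 16 | $c'\to c$ | $c+\langle k+1\rangle$ | as in move 15 |

Moves 2 and 6 add $L_i$ and $L_j$ to the content. Normalisation has no effect while a tag has a coefficient equal to $1$, and this is so everywhere except possibly at the end of move 12. There the tag before normalisation is $d(m+ku+k^2v)$, and $d$ divides the coefficients of $L_i+L_j$. The greatest common divisor is therefore exactly $d$, and IntSat learns memory line $k$. Move 16 gives the next counter line.

*The witnesses.* In every move the two tags have different supports, so they are independent. Direct substitution shows that both vanish at the witness.

It remains to check the other lines with support in $Z$. Each line has exactly one marker with a positive coefficient, so these lines can be read off the table. Put $\Delta=2(k-h)^2$, which is at least $2$ for $h<k$.

- **Move 1.** The lines have tags $c+\langle h\rangle$, $s_1-m+\langle h\rangle$ and $s_1+\langle h\rangle$ with $h<k$. The values are $\Delta$, $\Delta$ and $\Delta-1$.
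- **Move 5.** The same holds after renaming. In addition there are the tags $s_1-m+\langle h\rangle$ with $h\le k$, whose value is $\Delta+1$.
- **Move 2.** Memory line $h\ne i$ has value $(h-i)^2$. The four lines with marker $s_1$ from a round $h<k$, whose first premise was $L_{i'}$, have values $\Delta$, $\Delta+(i-i')^2$, $\Delta+i^2+i'^2$ and $\Delta+i^2$. Move 6 is the same after renaming.
- **Moves 3, 4, 7 and 8.** The other lines of the present round with the same marker contain $m$, or contain $u$ after it has been erased. Their supports are thus not in $Z$. The lines of earlier rounds with support in $Z$ have value $\Delta$.
- **Moves 9–11 and 13–15.** The only tags that qualify are the input and output tags of the move with some $h<k$ in place of $k$. Their value is $\Delta$.
- **Move 12.** The tags $t_d+dhu+dh^2v$ have value $\Delta$, and memory line $h<k$ has value $\Delta/d\ge1$.
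- **Move 16.** The tags $c'+\langle h+1\rangle$ with $h<k$ have value $\Delta$. The tags $c+\langle h\rangle$ with $h\le k$ have value $2(k+1-h)^2$.

By Lemmas 4.10 and 4.11, the round is carried out with 30 forced cuts.

*The end of the run.* Memory line $M$ is $\gamma\le m+Mu+M^2v$ for some integer $\gamma$ with $1\le\gamma\le D$. Apply $u\to0$ with witness $(m,u,v)=(M^2,0,-1)$. The other lines with support in $\{m,u,v\}$ are the memory lines $h<M$, with values $M^2-h^2$. Then apply $v\to0$ with witness $0$, as no other line has support in $\{m,v\}$. This gives $\gamma\le m$.

Let $w$ be the private group of $m\to0$. The only constraints with support in $\{m,w\}$ are $\gamma\le m$, $m\le w$ and $w\le0$. Take $V\ge3D$. From the clean stack, fix $x$, narrow $w$ to $(0,\gamma)$, and then fix its three variables to $0$. Lemmas 4.7 and 4.6 show that no conflict arises. Next apply both parts of Lemma 4.7 to $m$, with $(\alpha,\beta)=(0,\gamma)$. The resulting cut is $\gamma\le w$.

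This cut propagates nothing before the decision $w^2\le\gamma$. At the level of that decision it propagates the fresh bound $-\gamma\le w^3$, so Early Backjump returns there. The bound $w^3\le\gamma$ has already been propagated by $w\le0$. The box of $w$ is therefore $[0,\gamma]\times[-\gamma,\gamma]^2$, nothing further propagates, and part 2 of Lemma 4.7 applies to $\gamma\le w$ and $w\le0$. Their cut is $\gamma\le0$, and the run ends.

*The parameters.* We can take $R=2(M+1)^2$ and $D=(NK)^{O(1)}$. The witnesses have entries $O(M^2)$, so $V=(NK)^{O(1)}$ suffices. For a suitable $\kappa$, any $H\ge(NK)^\kappa$ is at least $29RV+D$ and exceeds the number of resets. There are $O(M)$ forced cuts and $O(M)$ constraints, so the run has length $O(M(n+M))=N^{O(1)}$. ∎

## 5. Future Work

### 5.1. Decision Heuristics

The decisions in Theorem 4.2 encode a given proof. Finding cutting planes refutations in time polynomial in the shortest one is NP-hard [18], so no general heuristic should be expected to match them. It would be useful to know whether a simpler extension, combined with an activity-based heuristic, captures a restricted class such as the programs with an infeasible linear relaxation. We have not tried to minimise the number of new variables.

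### 5.2. Preprocessing

Section 3 concerns the algorithm as specified. It does not cover the special treatment of clauses in the implementation of [1]. We do not know whether Corollary 3.4 still holds for clauses when variables fixed at the root are substituted away.

## 6. Related Work and Conclusions

Pipatsrisawat and Darwiche [3] and Atserias, Fichte and Thurley [4] showed that CDCL with restarts simulates resolution on the original formula. Beame and Sun [19] recently studied the analogous question for disjunctions of parity equations. By Theorem 3.2 and the pigeon-hole principle, IntSat cannot simulate cutting planes on the original program.

The closest precedents of Theorem 4.2 are simulations that first extend the formula. Beame, Kautz and Sabharwal [11] add variables that trace a particular resolution proof. Hertel, Bacchus, Pitassi and Van Gelder [12], and Buss, Hoffmann and Johannsen [13], use extensions under which clause learning simulates resolution without restarts. Such results are called *effective* simulations [14]. We take from these works the idea of steering learning through artificial conflicts. Their number of new variables grows with the formula or the proof. Here it is constant, because general integer variables can address any number of learnt constraints, and the simulated system is cutting planes.

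For linear constraints, Hooker [9] and Vinyals et al. [10] studied the subsystems of cutting planes that arise when additions must cancel a variable. CutSat [15], RoundingSat [16] and the cut-based conflict analysis of Mexi et al. [17] apply further rounding steps to reason constraints before adding them. We know of no published result showing that one of these algorithms, or IntSat, simulates all of cutting planes.

Our results show that those further steps are not needed to reach that strength. Cancelling addition and normalisation, applied exactly as IntSat applies them, suffice after a fixed extension of the input. For one and the same 0-1 problem, IntSat can be as weak as tree-like resolution under one formulation and as strong as cutting planes under another.

## Appendix A. Proof of the Normal Form

*Proof of Lemma 2.1.* A multiple of a line is obtained by doubling and adding, with $O(N)$ lines. A line with even coefficients is halved by adding $0\le0$ and taking $d=2$. It remains to derive $a\cdot x\le\lfloor b/g\rfloor$ from $ga\cdot x\le b$.

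By adding multiples of the bounds of $S$ and of $0\le1$, derive $a\cdot x\le U$ for some integer $U\ge b/g$ with $|U|\le(NK)^{O(1)}$ and $O(N)$ bits. Choose $e$ with $2^{e-1}<g\le2^e$. Add $2^e-g$ times this line to $ga\cdot x\le b$ and halve $e$ times. The result is $a\cdot x\le U'$, where
$$U'=\left\lfloor\frac{g}{2^e}\cdot\frac bg+\Bigl(1-\frac g{2^e}\Bigr)U\right\rfloor .$$
Thus $U'\ge\lfloor b/g\rfloor$ and $U'-b/g\le(U-b/g)/2$.

Repeat this while $U>b/g$. A positive value of $U-b/g$ is at least $1/g$, so after $O(N)$ repetitions $U=\lfloor b/g\rfloor$. The total number of lines is polynomial in $N$, and all numbers are bounded by $(NK)^{O(1)}$. ∎

## Appendix B. Proofs of Lemmas on Propagation

*Proof of Lemma 4.6.* Propagation is sound, so it keeps every common solution in the box and finds no conflict.

Let the sum be $\sum_iy^i$. For any two constraints $\sum_iy^i\ge\lambda$ and $\sum_iy^i\le\lambda'$ we have $\lambda\le\lambda'$. Suppose that the present lower bound of $y^j$ was pushed in this round of propagation by the first constraint. Upper bounds only decrease, so $lb_j\le\lambda-\sum_{h\ne j}ub_h$. For $i\ne j$, the upper bound that the second constraint propagates on $y^i$ is
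$$\lambda'-\sum_{h\ne i}lb_h\ \ge\ \lambda'-\lambda+ub_i+\sum_{h\ne i,j}(ub_h-lb_h)\ \ge\ ub_i ,$$
which is not fresh.

Hence every fresh upper bound is computed from lower bounds as they were at the start of the round. The same holds with the roles exchanged. So each constraint pushes at most one bound per variable. ∎

*Proof of Lemma 4.7.* (1) As long as the domain of $y^1$ contains $[\alpha,\beta]$, the constraints act on $y^2+y^3$ as inequalities that hold at $0$. So propagation never removes a point $(t,-t)$ from the box of $(y^2,y^3)$. Both domains remain $[-H,H]$ during the two decisions on $y^1$, and they contain $[-\gamma,\gamma]$ afterwards.

It follows that nothing is propagated on $y^1$. Until its two decisions have been taken, a propagated lower bound would be at most $\beta-2H\le-H$. Afterwards it would be at most $\beta-2\gamma\le\alpha$. Upper bounds are symmetric. Lemma 4.6, applied to $y^2+y^3$, gives the claim.

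(2) In the narrowed box $y$ lies in $I$, so only $C_1$ and $C_2$ can propagate or become false. After the decision they read $y^2+y^3\ge0$ and $y^2+y^3\le-\gamma$. Neither is false yet. All bounds they push are multiples of $\gamma$, so there are at most four. If propagation ended without conflict, we would have both $lb_2+ub_3\ge0$ and $lb_2+ub_3\le-\gamma$. Hence a conflict arises.

Let $B$ be the last bound pushed. There was no conflict before $B$, so $B$ belongs to $CS$ and is topmost in it. Either $B$ is a lower bound with reason $C_1$ that falsifies $C_2$, or it is an upper bound with reason $C_2$ that falsifies $C_1$. In both cases the first iteration takes the cut of $C_1$ and $C_2$ on $y^2$ or $y^3$. The three variables of $y$ have equal coefficients, so all three are eliminated. ∎

*Proof of Lemma 4.8.* The two inequalities are
$$E_1:\ r-Hf+Hf'\le0,\qquad E_2:\ -r+Hf-Hf'\le0 .$$
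Their slacks are $H$ and $H+j$, so they propagate nothing. After the decision $j\le r$, neither is false, and $E_1$ propagates $1\le f$ and $f'\le0$. These two bounds together falsify $E_2$, as $j<H$. So in any order of propagation a conflict arises after at most two pushes. The three variables occur in no other constraint apart from their bounds.

The last bound pushed has one of the two inequalities as its reason and falsifies the other. The first cut is therefore $0\le0$. Later iterations leave it unchanged, and Early Backjump never applies.

The final $CS$ consists of $B_{top}$ and root bounds on $r,f,f'$, and it has no common solution with $E_1$ and $E_2$. The points $(r,f,f')=(0,0,0)$ and $(0,1,1)$ satisfy both inequalities and the root bounds. Any fresh bound on $f$ or $f'$ holds at one of these points. Hence $B_{top}$ is the decision $j\le r$, and Backjump pushes $r\le j-1$ at the root. ∎

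## Appendix C. Proof of the Converse Simulation

*Proof of Theorem 4.3.* Set all new variables to zero. Each constraint of $S^H$ becomes a constraint of $S$ or a trivial constraint. Each cut becomes a linear combination followed by a division. Hence the restrictions of all learnt constraints are derived from $S$ in $O(T)$ lines.

Take the tree of Lemma 3.1 and keep only the branches that contain a point $(x,0)$ with $x\in\{0,1\}^n$. This gives a decision tree on $x$ with at most $T+1$ leaves. At each leaf, some input or derived constraint $\sum a_l\,l\ge\delta$ is violated by all 0-1 extensions of the partial assignment.

Remove the literals that are not false at the leaf by adding multiples of the bounds $\overline l\ge0$. The right-hand side remains at least $1$. Add multiples of the bounds $l\ge0$ to raise all remaining coefficients to a common value that is at least the right-hand side, and divide by that value. In $O(n)$ lines this gives a clause that is false at the leaf.

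The decision tree now gives a resolution refutation of these clauses with at most $T$ steps. Each step is simulated by adding the two clauses, raising all coefficients to $2$ and halving, which takes $O(n)$ lines. ∎
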